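# Hölder Metric Subregularity for Analytic Constraint Equations with Semi-Fredholm Derivative in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We prove that an analytic equation between arbitrary Banach spaces is Hölder metrically subregular at a solution whenever its derivative there has closed range and finite-dimensional kernel. The range need not be complemented, and tame side constraints, such as finitely many analytic inequalities, are allowed. Apart from surjective operators, these are the only derivatives that force Hölder subregularity for all analytic equations. The proof rests on an implicit function theorem that replaces the Lyapunov–Schmidt reduction and uses no projection onto the range. It also applies when the range is closed and the kernel is finite-dimensional only modulo a symmetry, and it yields a Łojasiewicz–Simon gradient inequality with no further condition on the cokernel.

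## 1. Introduction

Throughout, $X$ and $Y$ are real Banach spaces. Given a closed multifunction $F:X\rightrightarrows Y$, a point $b\in Y$ and a closed set $A\subseteq X$, we study the generalized constraint equation

$$b\in F(x)\quad\text{subject to }x\in A,\tag{GCE}$$

and write $S$ for its solution set. For $\gamma\in(0,1]$, (GCE) is *metrically subregular of order $\gamma$* at $a\in S$ if there are $\tau,\delta>0$ with

$$d(x,S)\le\tau\big(d(b,F(x))+d(x,A)\big)^\gamma\quad\forall x\in B(a,\delta).\tag{1.1}$$

It is *Hölder metrically subregular* if this holds for some $\gamma$ (see [4]).

For $\gamma=1$, Zheng and Ng [2, 3] gave criteria in terms of normal cones and coderivatives, and He, Yang and Zhang [1] extended them to subsmooth constraint equations. The general criteria in [1] involve the unknown set $S$ at all solutions near $a$. There is one exception. By [1, Corollary 4.10], a subsmooth (GCE) is strongly metrically subregular at $a$ exactly when

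$$X^*=D_c^*F(a,b)(Y^*)+N_c(A,a),\tag{1.2}$$

where $D_c^*$ and $N_c$ denote the Clarke coderivative and normal cone. This condition uses only the data at $a$, but it forces $a$ to be an isolated solution. We ask what remains true when the range of the coderivative misses $X^*$ by finitely many dimensions. For a smooth map $F=f$, this means that $T=f'(a)$ has closed range and finite-dimensional kernel.

The function $e^{-1/x^2}$ shows that smoothness is not enough, so we consider analytic data. In finite dimensions, Łojasiewicz's inequality then gives (1.1) for some $\gamma$ (see [5, 6]). The standard passage to infinite dimensions is the Lyapunov–Schmidt reduction. It underlies Kuranishi's deformation theory [7] and the gradient inequalities of Simon [8], Chill [9], and Feehan and Maridakis [10]. It needs a bounded projection onto the range of $T$, which in [10] comes from assuming that $T$ is Fredholm of index zero. Such a projection may not exist: every Banach space not isomorphic to a Hilbert space has an uncomplemented closed subspace [11]. Neither (1.2) nor the Lyusternik–Graves theorem needs one.

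We show that the projection is unnecessary for analytic equations as well.

* If $T$ has closed range and its kernel is finite-dimensional, possibly only modulo a symmetry, the equation reduces to finitely many analytic equations in finitely many unknowns. The reduction preserves the order of the error bound, also under tame constraints invariant under the symmetry. Hölder subregularity follows (Theorem 4.2 and Corollary 4.4).
* An operator $T$ forces Hölder subregularity of all analytic equations with derivative $T$ if and only if $T$ is surjective or $T^*(Y^*)$ has finite codimension (Corollary 4.5).
* The Łojasiewicz–Simon inequality holds under the same hypotheses on $T$ (Theorem 4.6).

The order $\gamma$ depends on the higher derivatives, and we do not estimate it.

The closest results without complementation known to us are of three kinds. Raeburn and Taylor [12] and An and Neeb [13] treat the exact case, in which the kernel consists of the directions of a given smooth family of solutions. Holomorphic families of linear operators are surveyed in [14]. Browder [15] found finite-dimensional analytic structure in the spectrum of a commutative Banach algebra near a maximal ideal whose square has finite codimension.

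Our main tool is Theorem 3.3. Its proof borrows from Grauert's construction of versal deformations [16] the idea of dividing by the obstruction equations while they are being built, and of adapting weighted norms to their initial monomials. This lets us invert $T$ on one vector of its range at a time, with no linear choice of preimages.

## 2. Preliminaries

We write $L(X,Y)$ for the space of bounded operators and $R^\perp\subseteq Y^*$ for the annihilator of $R\subseteq Y$. An operator $T$ is *upper semi-Fredholm* if it has closed range and finite-dimensional kernel. An operator range of finite codimension is closed. Hence, by the closed range theorem, $T$ is upper semi-Fredholm if and only if $T^*(Y^*)$ has finite codimension in $X^*$.

A map $f$ is *analytic at $a$* if $f(a+h)=\sum_kP_k(h,\dots,h)$ for small $h$, where the $P_k$ are bounded symmetric $k$-linear maps and $\sum_k\|P_k\|r^k<\infty$ for some $r>0$. All maps below need only be defined near the reference point.

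We use the following inequalities of Łojasiewicz (see [5, Section 6]).

**Lemma 2.1.** *(a) Let $B\subseteq\mathbb R^n$ be a closed ball, and let $r_0:B\to[0,\infty)$ be continuous, with subanalytic graph and nonempty zero set $S_0$. Then $d(u,S_0)\le\tau r_0(u)^\gamma$ on $B$ for some $\tau>0$ and $\gamma\in(0,1]$.*

*(b) Let $E_0$ be real analytic at $0\in\mathbb R^n$ with $E_0(0)=0$. Then $|E_0(u)|^\theta\le C|\nabla E_0(u)|$ near $0$ for some $C>0$ and $\theta\in[1/2,1)$.*

We also use Dickson's lemma: there is no infinite sequence $\alpha_1,\alpha_2,\dots$ in $\mathbb N^n$ such that $\alpha_k\notin\alpha_j+\mathbb N^n$ whenever $j<k$. Here $0\in\mathbb N$.

Fix rationally independent numbers $\ell_1,\dots,\ell_n\in(1,2)$, and put $\ell(\alpha)=\sum_i\ell_i\alpha^{(i)}$ for $\alpha=(\alpha^{(1)},\dots,\alpha^{(n)})\in\mathbb N^n$. Write $\alpha<\beta$ when $\ell(\alpha)<\ell(\beta)$. This order arranges $\mathbb N^n$ in a sequence. It begins with $0$, followed by the $n$ exponents of degree one.

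For a formal series $\xi=\sum_\alpha\xi_\alpha u^\alpha$ with coefficients in a Banach space, and for $0<t\le1$, set

$$\operatorname{ord}\xi=\min\{\ell(\alpha):\xi_\alpha\ne0\},\qquad\|\xi\|_t=\sum_\alpha\|\xi_\alpha\|\,t^{\ell(\alpha)},\tag{2.1}$$

with $\operatorname{ord}0=\infty$. A bounded multilinear map $P$ extends to series, and

$$\|P(\xi_1,\dots,\xi_k)\|_t\le\|P\|\prod_i\|\xi_i\|_t .$$

If $\|\xi\|_t<\infty$ for some $t$, then $\xi$ defines a map analytic at $0$. If in addition $\operatorname{ord}\xi>s$, then $\|\xi\|_t=o(t^s)$ as $t\downarrow0$.

Let $G=\sum_{k\ge1}P_k:\mathbb R^n\times X\to Y$ be analytic at $(0,0)$, and let $T=\partial_xG(0,0)$. For an $X$-valued series $w$ without constant term, let $G[w]$ be the series obtained by substituting $(u,w)$ in $G$. Put $N[w]=G[w]-Tw$.

**Lemma 2.2.** *Let $w,w'$ be $X$-valued series without constant term.*

*(a) $\operatorname{ord}(N[w]-N[w'])\ge\operatorname{ord}(w-w')+1$.*

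*(b) There are $\varepsilon_0,C_0>0$, depending only on $G$, with the following property. If $nt+\max\{\|w\|_t,\|w'\|_t\}\le\varepsilon\le\varepsilon_0$, then $\|G[w]\|_t<\infty$, the series $G[w]$ represents $G(u,w(u))$ near $0$, and*

$$\|N[w]-N[w']\|_t\le C_0\,\varepsilon\,\|w-w'\|_t.\tag{2.2}$$

*Proof.* Give $\mathbb R^n\times X$ the sum norm, and put $\omega=(u,w)$ and $\omega'=(u,w')$. Then

$$N[w]-N[w']=\sum_{k\ge2}\sum_{i=0}^{k-1}P_k\big(\omega^i,\omega'^{\,k-1-i},(0,w-w')\big),$$

where the powers denote repeated arguments. Since $\omega$ and $\omega'$ have order greater than $1$, (a) follows.

In (b) we have $\|\omega\|_t,\|\omega'\|_t\le\varepsilon$. For small $\varepsilon_0$, the series for $G[w]$ therefore converges absolutely. The displayed sum has norm at most $\sum_{k\ge2}k\|P_k\|\varepsilon^{k-1}\|w-w'\|_t$, which gives (2.2). □

## 3. Analytic Generalized Constraint Equations

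**Definition 3.1.** A function $\rho\ge0$ with $\rho(a)=0$ is a *tame residual* at $a$ if

* $\rho$ is Lipschitz near $a$, and
* for every $n$ and every analytic $\varphi:(\mathbb R^n,0)\to(X,a)$, the restriction of $\rho\circ\varphi$ to some closed ball about $0$ has subanalytic graph.

We call (GCE) *analytic at $a$* if $b=0$, $F=f$ is single-valued and analytic at $a$ with $f(a)=0$, and $A$ coincides near $a$ with the zero set of a given tame residual $\rho$. It has an *error bound of order $\gamma$* at $a$ if, for some $\tau>0$ and all $x$ near $a$,

$$d(x,S)\le\tau\,r(x)^\gamma,\qquad\text{where } r(x):=\|f(x)\|+\rho(x).\tag{3.1}$$

**Remark 3.2.** Near $a$, $\rho(x)$ is at most a constant multiple of $d(x,A)$, so (3.1) implies (1.1). The two coincide when $\rho=0$. The following are tame residuals, provided they vanish at $a$.

* $\rho(x)=d(g(x),Q)$, where $g:X\to\mathbb R^k$ is analytic and $Q$ is closed and subanalytic. This covers finitely many inequality, complementarity and semidefinite constraints.
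* $\rho(x)=\max_{s\in\Sigma}[g(x,s)]_+$, where $\Sigma\subseteq\mathbb R^k$ is compact and subanalytic and $g$ is analytic near $\{a\}\times\Sigma$.

Further Banach-valued analytic equations can be included in $f$.

The next theorem is the key to the paper. It makes no assumption on the kernel, and none on the range except that it is closed.

**Theorem 3.3.** *Let $G:\mathbb R^n\times X\to Y$ be analytic at $(0,0)$ with $G(0,0)=0$, and suppose that $T=\partial_xG(0,0)$ has closed range. Then there exist an integer $m\ge0$, an operator $\Lambda\in L(Y,\mathbb R^m)$ with $\Lambda T=0$, and maps*

$$w:\mathbb R^n\to X,\qquad M:\mathbb R^n\to L(\mathbb R^m,Y),$$

*analytic at $0$, such that $w(0)=0$ and*

$$G(u,w(u))=M(u)\,\Lambda G(u,w(u))\quad\text{for all }u\text{ near }0.\tag{3.2}$$

*If $\partial_uG(0,0)=0$, one can take $w'(0)=0$.*

*Proof.* We may assume $n\ge1$. Let $R=T(X)$. By the open mapping theorem, there is $K>0$ such that each $c\in R$ has a preimage of norm at most $K\|c\|$.

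*Step 1: a formal construction.* We treat the exponents in increasing order. After an exponent $\beta$ has been treated, we have

* an $X$-valued polynomial $w$ without constant term;
* exponents $\alpha_1<\dots<\alpha_m\le\beta$;
* $Y$-valued polynomials $y_1,\dots,y_m$ and $R^\perp$-valued polynomials $\mu_1,\dots,\mu_m$.

Define the formal series

$$h_j[w]=\langle\mu_j,G[w]\rangle=\langle\mu_j,N[w]\rangle,\qquad e=G[w]-\sum_{j=1}^mh_j[w]\,y_j.\tag{3.3}$$

The two expressions for $h_j[w]$ agree because the coefficients of $\mu_j$ annihilate $R$. We maintain the conditions

$$\operatorname{ord}e>\ell(\beta),\qquad\operatorname{ord}\big(h_j[w]-u^{\alpha_j}\big)>\ell(\alpha_j)\quad(1\le j\le m).\tag{3.4}$$

For $\beta=0$, take $w=0$ and $m=0$. Suppose that $\beta$ has been treated. Let $\alpha$ be its successor, and let $c_\alpha$ be the coefficient of $u^\alpha$ in $e$. There are three cases.

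(A) *$\alpha\in\alpha_j+\mathbb N^n$ for some $j\le m$.* Choose one such $j$ and add $c_\alpha u^{\alpha-\alpha_j}$ to $y_j$. By (3.4), this changes $e$ by $-c_\alpha u^\alpha$ plus terms of higher order.

(B) *Case (A) does not apply and $c_\alpha\in R$.* Choose $x_\alpha$ with $Tx_\alpha=-c_\alpha$ and $\|x_\alpha\|\le K\|c_\alpha\|$, and add $x_\alpha u^\alpha$ to $w$. By Lemma 2.2(a), $N[w]$ and all $h_j[w]$ change only by terms of order greater than $\ell(\alpha)$. So $e$ again changes by $-c_\alpha u^\alpha$ plus terms of higher order.

(C) *Case (A) does not apply and $c_\alpha\notin R$.* Since $R$ is closed, there is $\lambda_{m+1}\in R^\perp$ with $\langle\lambda_{m+1},c_\alpha\rangle=1$. Put

$$\alpha_{m+1}=\alpha,\qquad y_{m+1}=c_\alpha,\qquad\mu_{m+1}=\lambda_{m+1}-\sum_{j=1}^m\langle\lambda_{m+1},y_j\rangle\,\mu_j.\tag{3.5}$$

The polynomial $\mu_{m+1}$ is formed with the current $y_j$ and is never changed afterwards. We have $h_{m+1}[w]=\langle\lambda_{m+1},e\rangle$, which is $u^\alpha$ plus terms of higher order. The new residual $e-\langle\lambda_{m+1},e\rangle c_\alpha$ has order greater than $\ell(\alpha)$. Replace $m$ by $m+1$.

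In each case (3.4) holds with $\alpha$ in place of $\beta$.

By Dickson's lemma, case (C) occurs only finitely often. Let $\beta_0$ be the last exponent at which it occurs, or $\beta_0=0$ if it never does. Denote the data after $\beta_0$ has been treated by $w^0$, $y_j^0$ and $e^0$. From then on $m$, the $\alpha_j$ and the $\mu_j$ remain fixed.

*Step 2: convergence.* Consider the data after an exponent $\beta\ge\beta_0$ has been treated, and put

$$v=w-w^0,\qquad z_j=y_j-y_j^0,\qquad\Gamma_\beta=\sum_{\beta_0<\alpha\le\beta}c_\alpha u^\alpha.$$

Only (A) and (B) have been used since $\beta_0$. Hence

$$\Gamma_\beta=-Tv+\sum_ju^{\alpha_j}z_j,\qquad\|v\|_t\le K\|\Gamma_\beta\|_t,\qquad\sum_jt^{\ell(\alpha_j)}\|z_j\|_t\le\|\Gamma_\beta\|_t.\tag{3.6}$$

From (3.3) and the first relation in (3.6),

$$e+\Gamma_\beta=e^0+\big(N[w]-N[w^0]\big)-\sum_j\big(h_j[w]-h_j[w^0]\big)y_j^0-\sum_j\big(h_j[w]-u^{\alpha_j}\big)z_j.\tag{3.7}$$

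Let $\alpha$ be the successor of $\beta$. By (3.4), $\Gamma_\alpha$ is the truncation of $e+\Gamma_\beta$ to exponents at most $\alpha$. Therefore

$$\|\Gamma_\alpha\|_t\le\|e+\Gamma_\beta\|_t.\tag{3.8}$$

Fix $s$ with $\ell(\beta_0)<s<\operatorname{ord}e^0$, and suppose that $\|\Gamma_\beta\|_t\le t^s$. We estimate the four terms on the right of (3.7). Every $o(\cdot)$ below refers to $t\downarrow0$ and is independent of $\beta$.

Since $w^0$ is a polynomial without constant term,

$$nt+\max\{\|w\|_t,\|w^0\|_t\}\le\varepsilon(t):=nt+\|w^0\|_t+Kt^s\to0.$$

By Lemma 2.2(b), the fixed series $e^0$ and $h_j[w^0]$ have finite norm for small $t$. Their orders then give

$$\|e^0\|_t=o(t^s),\qquad\|h_j[w^0]-u^{\alpha_j}\|_t=o\big(t^{\ell(\alpha_j)}\big).$$

By (2.2) and (3.6),

$$\|N[w]-N[w^0]\|_t\le C_0\,\varepsilon(t)Kt^s=o(t^s).$$

As the $\mu_j$ are fixed polynomials, (3.3) gives $\|h_j[w]-h_j[w^0]\|_t=o(t^s)$. The $y_j^0$ are also fixed polynomials, so the first three terms in (3.7) are $o(t^s)$.

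Since $\ell(\alpha_j)<s$, these estimates also give $\|h_j[w]-u^{\alpha_j}\|_t=o(t^{\ell(\alpha_j)})$. By the last inequality in (3.6), the fourth term is $o(t^s)$ too.

We can therefore fix $t>0$, independent of $\beta$, such that $\varepsilon(t)\le\varepsilon_0$ and

$$\|\Gamma_\beta\|_t\le t^s\quad\Longrightarrow\quad\|e+\Gamma_\beta\|_t\le t^s.$$

Since $\Gamma_{\beta_0}=0$, induction with (3.8) shows that $\|\Gamma_\beta\|_t\le t^s$ for all $\beta\ge\beta_0$.

*Step 3: conclusion.* Each coefficient of $w$ and of $y_j$ is eventually constant during the construction. Let $w$ and $y_j$ now denote the limiting series. By (3.6) they have finite norm, and $nt+\|w\|_t\le\varepsilon_0$.

Each coefficient of $e$ depends on finitely many coefficients of $w$ and the $y_j$. So (3.4) shows that the limiting residual is zero. By Lemma 2.2(b),

$$G(u,w(u))=\sum_{j=1}^m\big\langle\mu_j(u),G(u,w(u))\big\rangle\,y_j(u)\quad\text{near }0.$$

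By (3.5), $\mu_j=\sum_{i\le j}p_{ji}\lambda_i$ with real polynomials $p_{ji}$. Thus (3.2) holds with

$$\Lambda=(\lambda_1,\dots,\lambda_m),\qquad M(u)\xi=\sum_{i\le j}p_{ji}(u)\,\xi_i\,y_j(u).$$

Finally, suppose that $\partial_uG(0,0)=0$. The exponents of degree one are treated first. For each of them $c_\alpha=0$, so case (B) applies with $x_\alpha=0$. Hence $w'(0)=0$. □

**Remark 3.4.** Since $\Lambda$ vanishes on $R$, (3.2) implies

$$\|G(u,w(u))\|\le C\,d\big(G(u,w(u)),R\big).$$

In the Lyapunov–Schmidt method, this estimate comes from placing the residual in a complement of $R$.

Finite dimensionality of the parameter $u$ is essential. Let $R\subseteq Y$ be a closed subspace, and take $G(u,x)=x-u$ on $Y\times R$. If a differentiable $w$ satisfies the estimate above, then $w(u)=u$ for small $u\in R$. So $w'(0)$ is a bounded projection onto $R$.

## 4. Main Results

We first determine which derivatives can force a Hölder error bound, and then show that all of them do. The last subsection contains applications.

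### 4.1. Necessary Conditions for Hölder Metric Subregularity

The examples in this subsection are elementary. Quadratic forms are a familiar obstruction to Łojasiewicz inequalities in Hilbert space (compare [17]).

**Theorem 4.1.** *Suppose that $T\in L(X,Y)$ is not upper semi-Fredholm.*

*(a) There is an analytic (GCE) with $a=0$ and $f=T$ for which (3.1) fails for every $\gamma$.*

*(b) If $T$ is also not surjective, there is a continuous polynomial map $f$ of degree at most two, with $f(0)=0$ and $f'(0)=T$, such that $f(x)=0$ is not Hölder metrically subregular at $0$.*

*Proof.* Suppose first that $T(X)$ is not closed. Then there are $x_k$ with $\|x_k\|<2$, $d(x_k,\ker T)=1$ and $Tx_k\to0$. For each fixed small $t>0$, the points $tx_k$ violate (3.1) with $f=T$ and $\rho=0$. This proves both assertions in this case.

Otherwise $\ker T$ is infinite-dimensional. Choose inductively unit vectors $e_k\in\ker T$ and $x_k^*\in X^*$ such that $\langle x_k^*,e_k\rangle=1$ and $\langle x_j^*,e_k\rangle=0$ for $j<k$. Put

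$$q(x)=\sum_{k\ge1}2^{-k}\langle x_k^*,x\rangle^2,\qquad S=\{x:Tx=0,\ q(x)=0\}.$$

Since $S\subseteq\ker x_k^*$, we have $d(te_k,S)\ge t$. On the other hand, $T(te_k)=0$ and $q(te_k)\le2^{1-k}t^2\to0$.

For (a), take $\rho=q$. For (b), choose $y_0\notin T(X)$ and take $f(x)=Tx+q(x)y_0$, whose zero set is $S$. □

### 4.2. Sufficient Conditions for Hölder Metric Subregularity

Many equations have an infinite-dimensional kernel only because they are invariant under a group. We include this situation.

Let (GCE) be analytic at $a$, and put $T=f'(a)$. A *local symmetry* consists of a Banach space $Z$ and a $C^1$ map $\Phi$, from a neighborhood of $(0,a)$ in $Z\times X$ into $X$, such that

$$\Phi(0,x)=x,\qquad\rho(\Phi(z,x))=\rho(x),\qquad f(\Phi(z,x))=J(z,x)f(x).\tag{4.1}$$

Here $J(z,x)\in L(Y,Y)$, and $\|J(z,x)-I\|\to0$ as $(z,x)\to(0,a)$.

Put $D=\partial_z\Phi(0,a)$. Differentiating $f(\Phi(z,a))=0$ gives $TD=0$. The trivial symmetry $Z=\{0\}$ is always available.

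**Theorem 4.2.** *Let (GCE) be analytic at $a$, with a local symmetry $\Phi$. Suppose that*

$$T(X)\text{ is closed},\qquad n:=\dim\big(\ker T/D(Z)\big)<\infty.\tag{4.2}$$

*Then there are analytic maps $\varphi:(\mathbb R^n,0)\to(X,a)$, with $\varphi'(0)$ injective, and $\kappa:(\mathbb R^n,0)\to(\mathbb R^m,0)$, for some finite $m$, with the following properties. Put*

$$r_0(u)=|\kappa(u)|+\rho(\varphi(u)),\qquad S_0=r_0^{-1}(0).$$

*(i) All points $\Phi(z,\varphi(u))$ with $u\in S_0$ and $(z,u)$ small belong to $S$. Every $x\in S$ near $a$ has this form, with $\|z\|+|u|\le C\|x-a\|$.*

*(ii) For each $\gamma\in(0,1]$, the error bound (3.1) of order $\gamma$ holds at $a$ if and only if $d(u,S_0)\le\tau_0\,r_0(u)^\gamma$ near $0$ for some $\tau_0>0$.*

*(iii) The error bound (3.1) holds for some $\gamma\in(0,1]$. In particular, (GCE) is Hölder metrically subregular at $a$.*

We first construct the maps. Choose an $n$-dimensional algebraic complement of $D(Z)$ in $\ker T$, and identify it with $\mathbb R^n$. Apply Theorem 3.3 to $G(u,x)=f(a+u+x)$, for which $\partial_uG(0,0)=0$. Set

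$$\varphi(u)=a+u+w(u),\qquad\kappa(u)=\Lambda f(\varphi(u)),\qquad\Psi(z,u)=\Phi(z,\varphi(u)).$$

Then

$$f(\varphi(u))=M(u)\kappa(u),\qquad\Psi'(0)(z,u)=Dz+u.\tag{4.3}$$

In particular, $\Psi'(0)$ maps $Z\times\mathbb R^n$, with the sum norm, onto $\ker T$. From now on $C$ denotes constants that may change from line to line.

The next lemma uses an iteration of Lyusternik–Graves type, as do [12, 13].

**Lemma 4.3.** *There are $C,\delta>0$ such that, for all $x\in B(a,\delta)$ and $p_0\in B(0,\delta)\subseteq Z\times\mathbb R^n$, there exists $p=(z,u)$ with*

$$\|p-p_0\|\le C\|x-\Psi(p_0)\|,\qquad\|x-\Psi(p)\|+|\kappa(u)|\le C\|f(x)\|.\tag{4.4}$$

*Proof.* By the open mapping theorem, there is $K\ge1$ such that

* every $e\in X$ lies within $K\|Te\|$ of some $\xi\in\ker T$;
* every $\xi\in\ker T$ equals $\Psi'(0)q$ for some $q$ with $\|q\|\le K\|\xi\|$.

Choose a ball about $0$ on which $\|\Psi'(p)-\Psi'(0)\|\le1/(8K)$.

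Given $p_k$, put $e_k=x-\Psi(p_k)$. If $\|e_k\|\le4K\|Te_k\|$, stop. Otherwise there is $q_k$ with

$$\|e_k-\Psi'(0)q_k\|\le\tfrac14\|e_k\|,\qquad\|q_k\|\le2K\|e_k\|.$$

Put $p_{k+1}=p_k+q_k$. Then

$$\|e_{k+1}\|\le\tfrac14\|e_k\|+\frac{\|q_k\|}{8K}\le\tfrac12\|e_k\|.$$

The steps have total length at most $4K\|e_0\|$, so the iterates stay in the chosen ball when $\delta$ is small. If the process never stops, it converges to a point $p$ with $\Psi(p)=x$. In either case we obtain $p=(z,u)$ such that $e=x-\Psi(p)$ satisfies

$$\|p-p_0\|\le4K\|e_0\|,\qquad\|e\|\le4K\|Te\|.$$

Let $y=f(\varphi(u))$. Since $\Lambda T=0$, we have $\kappa(u)=\Lambda(y+Te)$. By (4.3), $\|y\|\le C|\kappa(u)|$. Also $\|e\|\le4K(\|y+Te\|+\|y\|)$. Together these give

$$|\kappa(u)|+\|y\|+\|e\|\le C_1\|y+Te\|,\tag{4.5}$$

where $C_1$ does not depend on the small number $\delta$.

As $\delta\downarrow0$, the points $p$ tend to $0$ uniformly. By (4.1) and the continuity of $f'$, for small $\delta$ we therefore have

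$$\begin{aligned}\|f(x)-y-Te\|&\le\|f(x)-f(\Psi(p))-Te\|+\|(J(z,\varphi(u))-I)y\|\\&\le\frac{\|e\|+\|y\|}{2C_1}\le\frac12\|y+Te\|.\end{aligned}$$

Thus $\|y+Te\|\le2\|f(x)\|$, and (4.5) gives (4.4). □

*Proof of Theorem 4.2.* (i) The first assertion follows from (4.1) and (4.3). For the second, apply Lemma 4.3 to $x\in S$ with $p_0=0$. It gives $x=\Psi(z,u)$ and $\kappa(u)=0$, and then $\rho(\varphi(u))=\rho(x)=0$.

(ii) Suppose that the reduced bound holds, and let $x$ be near $a$. Take $p=(z,u)$ from Lemma 4.3 with $p_0=0$. Since $\rho$ is Lipschitz and invariant,

$$\rho(\varphi(u))=\rho(\Psi(p))\le\rho(x)+C\|f(x)\|.$$

Hence $r_0(u)\le Cr(x)$. Let $u'$ be a point of $S_0$ nearest to $u$. It is small, because $0\in S_0$. By (i), $\Psi(z,u')\in S$. As $\Psi$ is Lipschitz,

$$d(x,S)\le\|x-\Psi(z,u)\|+C|u-u'|\le Cr(x)+Cr(x)^\gamma\le Cr(x)^\gamma.$$

Conversely, suppose that (3.1) holds, and let $u$ be small with $r_0(u)>0$. By (4.3), $r(\varphi(u))\le Cr_0(u)$. So there is $x\in S$ with $\|x-\varphi(u)\|\le Cr_0(u)^\gamma$. Apply Lemma 4.3 to $x$ with $p_0=(0,u)$. As in (i), we obtain $(z',u')$ with $u'\in S_0$ and

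$$|u'-u|\le C\|x-\varphi(u)\|\le Cr_0(u)^\gamma.$$

(iii) On a small closed ball, $r_0$ is continuous and has subanalytic graph. Apply Lemma 2.1(a), and then (ii). □

The trivial symmetry gives the finite-codimensional counterpart of (1.2).

**Corollary 4.4.** *Let (GCE) be analytic at $a$, and suppose that $f'(a)^*(Y^*)$ has finite codimension $n$ in $X^*$. Then (GCE) is Hölder metrically subregular at $a$. Near $a$, the set $S$ is the image of a subanalytic subset of $\mathbb R^n$ under an analytic embedding, and this subset is analytic when $\rho=0$. If $a$ is isolated in $S$, then for some $\tau>0$ and $\gamma\in(0,1]$,*

$$\|x-a\|\le\tau\big(\|f(x)\|+d(x,A)\big)^\gamma\quad\text{for all }x\text{ near }a.$$

We can now list all derivatives that force a Hölder error bound.

**Corollary 4.5.** *For $T\in L(X,Y)$, the following statements are equivalent:*

*(i) $f(x)=0$ is Hölder metrically subregular at $0$ for every analytic $f$ with $f(0)=0$ and $f'(0)=T$;*

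*(ii) the same holds for every continuous polynomial map $f$ of degree at most two with $f(0)=0$ and $f'(0)=T$;*

*(iii) $T$ is surjective, or $T^*(Y^*)$ has finite codimension in $X^*$.*

*Moreover, every analytic (GCE) with $f'(a)=T$ satisfies (3.1) for some $\gamma$ if and only if $T^*(Y^*)$ has finite codimension.*

*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 4.1(b). If $T$ is surjective, (i) holds with $\gamma=1$ by the Lyusternik–Graves theorem [18]. If $T^*(Y^*)$ has finite codimension, (i) follows from Corollary 4.4. The last assertion combines Theorems 4.1(a) and 4.2(iii). □

### 4.3. Gradient Inequalities and Applications

The following Łojasiewicz–Simon inequality applies to $f=E'$. It also applies to any analytic gradient map with values in a Banach space continuously embedded in $X^*$. When $Z=\{0\}$, it requires only that $f'(a)$ be upper semi-Fredholm.

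**Theorem 4.6.** *Let $f$ and $\Phi$ satisfy the hypotheses of Theorem 4.2 with $\rho=0$. Let $E:X\to\mathbb R$ be analytic at $a$, and suppose that $E(\Phi(z,x))=E(x)$ and $\|E'(x)\|\le c\|f(x)\|$ for $(z,x)$ near $(0,a)$. Then there are $C>0$ and $\theta\in[1/2,1)$ such that*

$$|E(x)-E(a)|^\theta\le C\|f(x)\|\quad\text{for all }x\text{ near }a.$$

*Proof.* Take $p=(z,u)$ from Lemma 4.3 with $p_0=0$. The segment from $x$ to $\Psi(p)$ has length at most $C\|f(x)\|$. On this segment $\|f\|$, and hence $\|E'\|$, is at most $C\|f(x)\|$. By the invariance of $E$,

$$|E(x)-E(\varphi(u))|=|E(x)-E(\Psi(p))|\le C\|f(x)\|^2.$$

Apply Lemma 2.1(b) to $E_0=E\circ\varphi-E(a)$. With (4.3) and (4.4), it gives

$$|E_0(u)|^\theta\le C|\nabla E_0(u)|\le C\|f(\varphi(u))\|\le C|\kappa(u)|\le C\|f(x)\|.$$

Since $1/\theta\le2$, the two estimates yield $|E(x)-E(a)|\le C\|f(x)\|^{1/\theta}$ near $a$. □

The next example is a problem for which no projection is available.

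**Example 4.7.** Let $\mathcal A$ be the disc algebra, regarded as a subspace of $C(\mathbb T)$. For $u\in\mathbb R^k$ and $x\in\mathcal A$, consider the boundary problem

$$f(u,x):=x-\sum_iu_ib_i-P(u,x,\bar x)=0\quad\text{in }C(\mathbb T).$$

Here $b_i\in C(\mathbb T)$, and $P$ is a polynomial with coefficients in $C(\mathbb T)$ and no terms of degree less than two.

The derivative at $0$ has kernel of dimension at most $k$. Its range is a finite-dimensional enlargement of $\mathcal A$. This range is closed, and it is uncomplemented because $\mathcal A$ is [19]. Corollary 4.4 nevertheless gives a Hölder error bound at $0$ in the uniform norm. It also shows that the small solutions form a finite-dimensional analytic set.

We end with an application involving an infinite-dimensional symmetry. For a bounded linear map $\phi:\mathfrak A\to\mathfrak B$ between Banach algebras, put

$$\operatorname{def}(\phi)=\sup\{\|\phi(s)\phi(t)-\phi(st)\|:\|s\|,\|t\|\le1\}.$$

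**Corollary 4.8.** *Let $\mathfrak B$ be unital, and let $\phi_0:\mathfrak A\to\mathfrak B$ be a bounded homomorphism. Assume one of the following.*

*(a) For the bimodule structure induced by $\phi_0$, the continuous Hochschild cohomology $H^1(\mathfrak A,\mathfrak B)$ is finite-dimensional, and the $2$-coboundaries form a closed subspace.*

*(b) $\mathfrak A$ is unital, $\mathfrak B=\mathbb C$, and $\phi_0$ is a character whose kernel $\mathfrak m$ satisfies $\dim(\mathfrak m/\mathfrak m^2)<\infty$, where $\mathfrak m^2$ is the linear span of products.*

*Then there are $\tau,\delta>0$ and $\gamma\in(0,1]$ such that every bounded linear $\phi$ with $\|\phi-\phi_0\|<\delta$ is at distance at most $\tau\operatorname{def}(\phi)^\gamma$ from the set of bounded homomorphisms. Moreover, every homomorphism near $\phi_0$ is conjugate to a member of one family parametrized by a finite-dimensional real analytic set.*

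*Proof.* Regard the spaces of bounded linear and bilinear maps as real Banach spaces, and put

$$f(\phi)(s,t)=\phi(s)\phi(t)-\phi(st).$$

This map is polynomial, $\|f(\phi)\|=\operatorname{def}(\phi)$, and $T=f'(\phi_0)$ is the Hochschild coboundary operator on $1$-cochains.

In case (a), take $Z=\mathfrak B$ and $\Phi(z,\phi)=e^z\phi(\cdot)e^{-z}$. Then (4.1) holds with $J(z,\phi)y=e^zy(\cdot,\cdot)e^{-z}$. The space $D(Z)$ consists of the inner derivations. Thus (a) is exactly (4.2), and Theorem 4.2 applies.

In case (b), $T$ is the adjoint of the operator

$$\mathfrak A\widehat\otimes\mathfrak A\to\mathfrak A,\qquad s\otimes t\mapsto\phi_0(s)t+\phi_0(t)s-st,$$

defined on the projective tensor product. Its range contains $1$ and $\mathfrak m^2$, so it has finite codimension and is closed. Hence $T$ is upper semi-Fredholm, and Theorem 4.2 applies with $Z=\{0\}$. □

When $H^1=0$, the conjugacy statement in case (a) is the rigidity phenomenon studied in [12]. For commutative algebras, the analytic structure in case (b) goes back to [15]. The corollary adds an error bound for maps that are only approximately multiplicative.
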